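# How Many Additional Constraints Does a Box Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The box algorithm of Hamacher, Pedersen and Ruzika represents the nondominated set of a discrete bicriteria problem by solving subproblems with one additional constraint. For $Q$ criteria, the $\varepsilon$-constraint method adds $Q-1$ constraints. We ask what it costs to add fewer.

Fix $Q\ge3$, and let the criteria take values in $\{0,\dots,M-1\}$ with $M\ge12Q$. Suppose the problem is accessible only through subproblems with linear objectives and $k$ linear constraints on the criteria. For $1\le k\le Q-1$ and integers $1\le\delta\le M/(12Q)$, an approximation with additive tolerance $\delta$ takes $\Theta(M^{Q-1}/\delta^k)$ subproblems in the worst case. For $k=1$ and $Q+1\le N\le M^{Q-1}$, finding all of at most $N$ nondominated points takes $\Theta(M^{Q-2}N^{1/(Q-1)})$ subproblems. We obtain a corresponding tight bound for box representations when $k=1$.

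The lower bounds allow arbitrary real coefficients and randomization. If the coefficients must be nonnegative, no number of subproblems with fewer than $Q-1$ constraints suffices.

**Keywords:** Multiple objective optimization; scalarization; representative systems; box algorithm; lattice points; lower bounds.

## 1 Introduction

We consider the discrete multicriteria optimization problem

$$\min\ f(x)=(f_1(x),\dots,f_Q(x))\quad\text{s.t. } x\in\mathcal X,$$

where $\mathcal X\ne\emptyset$ and $f$ maps into the grid $G:=\{0,\dots,M-1\}^Q$. The number $Q\ge3$ is fixed, and constants in $\mathcal O$, $\Omega$ and $\Theta$ may depend on it. Let $\mathcal Y:=f(\mathcal X)$.

We write $y\leqq y'$ if $y_i\le y_i'$ for all $i$. If in addition $y\ne y'$, then $y$ *dominates* $y'$. The *nondominated set* $\mathcal Y_N$ consists of the points of $\mathcal Y$ that no point of $\mathcal Y$ dominates. The all-ones vector is denoted by $\mathbf 1$.

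Two substitutes for $\mathcal Y_N$ will be used.

1. A *$\Delta$-representation* is a family of axis-parallel boxes of volume at most $\Delta$ that covers $\mathcal Y_N$, together with a nondominated *representing point* in each box.
2. A *$\delta$-approximation* is a set $Rep\subseteq\mathcal Y$ such that for every $y\in\mathcal Y_N$ some $z\in Rep$ satisfies $z\leqq y+\delta\mathbf 1$.

The first notion extends that of Hamacher, Pedersen and Ruzika [7] from two to $Q$ criteria. Their box algorithm solves lexicographic $\varepsilon$-constraint problems. They argue that the single constraint added by this scalarization is the least one can hope for if linearity is to be preserved. They also suggest treating more criteria by applying the bicriteria method to pairs of objectives.

These two remarks lead to our question. *Can one keep to a single additional constraint, or to $k<Q-1$ of them, when there are $Q$ criteria? If so, how many subproblems are needed?*

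The literature on counting subproblems proceeds in the other direction. It bounds at least $Q-1$ criteria in a subproblem and then tries to solve few of them. For $N$ nondominated points, Laumanns et al. [11] need $\mathcal O(N^{Q-1})$ subproblems. Dächert and Klamroth [3] obtain a linear bound for $Q=3$, and Klamroth et al. [9] obtain $\mathcal O(N^{\lfloor Q/2\rfloor})$ in general.

Box methods for more than two criteria are due to Kuhn and Ruzika [10] and Eichfelder and Warnow [6]. Papadimitriou and Yannakakis [12] construct approximations on a grid. Ehrgott [5] discusses linear scalarizations of integer programs and the difficulty caused by their additional constraints. Daskalakis et al. [4] prove lower bounds on the number of weighted sum problems in the convex bicriteria case. We know of no earlier bounds in which the number of additional constraints is a parameter.

We answer the question in a black-box model, described in Section 2. In the parameter ranges given in Theorem 4.3, the worst-case numbers of subproblems are as follows.

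| Task | Constraints | Subproblems |
|---|---|---|
| $\delta$-approximation | $1\le k\le Q-1$ | $\Theta(M^{Q-1}/\delta^k)$ |
| $\Delta$-representation, at most $N$ nondominated points | $k=1$ | $\Theta(M^{Q-2}\min\{M\Delta^{-1/Q},N^{1/(Q-1)}\})$ |
| all of at most $N$ nondominated points | $k=1$ | $\Theta(M^{Q-2}N^{1/(Q-1)})$ |
| the same, with $N\ge Q+1$ fixed | $1\le k\le Q-1$ | $\Theta(M^{Q-1-k})$ |

Thus one constraint is always enough, but each omitted constraint multiplies the cost of a $\delta$-approximation by a factor of order $\delta$. For three criteria, omitting one of the two constraints changes the cost of complete enumeration from linear in $N$ to $\Theta(M\sqrt N)$.

Section 2 introduces the subproblems and Section 3 the algorithms. Section 4 proves the lower bounds. Section 5 discusses the quality of the output, and Section 6 lists open questions.

## 2 Subproblems with $k$ additional constraints

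A *$k$-subproblem* is a program

$$\operatorname{lex\,min}\ \big(c^1\!\cdot f(x),\dots,c^m\!\cdot f(x)\big)\quad\text{s.t. } a^i\!\cdot f(x)\le b_i\ \ (i=1,\dots,k),\quad x\in\mathcal X. \tag{P}$$

The number $m$ and all real coefficients may be chosen freely. The solver reports infeasibility or returns an optimal outcome $f(x)$. Remaining ties are broken by the lexicographic order of the outcomes. An algorithm knows $Q$, $M$ and the required accuracy, and learns about $\mathcal Y$ only from these answers. Its cost is the number of subproblems it solves.

Long lists of objectives give no extra power. Append the unit vectors to $c^1,\dots,c^m$ and put $c:=\sum_j\eta^jc^j$. As $G$ is finite, for small $\eta>0$ the values $c\cdot y$ are distinct on $G$ and order it exactly as the solver does. We call $c$ the *objective* of the subproblem.

Our algorithms use subproblems of one particular form. Split the criteria into $k\ge1$ *bounded* criteria $i_1,\dots,i_k$, one *free* criterion $b$, and a set $J$ of $Q-1-k$ *fixed* criteria. For data $\varepsilon_i,t_j\in\{0,\dots,M-1\}$, the *slice problem* is

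$$\operatorname{lex\,min}\ (f_b,f_{i_1},\dots,f_{i_k})\quad\text{s.t. } f_i\le\varepsilon_i\ \ (i=i_1,\dots,i_k),\quad f_j=t_j\ \ (j\in J).$$

The equations need not be counted as constraints. This follows from the positional encoding familiar from constraint aggregation (see Bradley [2]).

**Theorem 2.1** *A slice problem with $k\ge1$ bounded criteria can be solved by one $k$-subproblem whose coefficients are integers of absolute value at most $M^Q$.*

**Proof:**
Let $J=\{j_1,\dots,j_r\}$ and $g(y):=\sum_{\nu=1}^rM^{\nu-1}(y_{j_\nu}-t_{j_\nu})$. On $G$, the function $g$ is integral and vanishes exactly when $y_J=t$.

Delete the equations, replace the first inequality by
$$Mg(f(x))+f_{i_1}(x)\le\varepsilon_{i_1},$$
and put $-g(f(x))$ at the front of the list of objectives. The new inequality excludes $g\ge1$, and for $g=0$ it is the old one. So if the slice problem is feasible, the optimum has $g=0$ and solves it. Otherwise the solver reports infeasibility or returns a point with $g<0$. □

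## 3 Two versions of the box algorithm

As in [7], we give an *a posteriori* algorithm, which refines boxes according to the answers obtained, and an *a priori* algorithm, whose subproblems are fixed in advance.

In Sections 3.1 and 3.2 we have $k=1$. There we assume that $M$ is a power of two, which can be arranged by at most doubling it.

### 3.1 Searching and updating a box

A *dyadic box of size* $\ell\in\{1,2,4,\dots,M\}$ is a set $C=\{y\in G:l\leqq y\leqq u\}$, where $\ell$ divides all $l_i$ and $u=l+(\ell-1)\mathbf 1$. Its convex hull has volume $(\ell-1)^Q$.

For a set $Z\subseteq\mathcal Y$ of known points, let
$$D:=\{p\in G:\ z\leqq p\text{ for no }z\in Z\}.$$
This set is closed downwards in $G$. We first show that, if $Z$ misses $C$, then $C\cap D$ is covered by few two-dimensional rectangles, however large $Z$ is.

Let $a\in\{2,\dots,Q\}$, and let $t$ assign a value $t_j\in\{l_j,\dots,u_j\}$ to each criterion $j\notin\{1,a\}$. Write $(\alpha,\beta,t)$ for the point with first coordinate $\alpha$, $a$-th coordinate $\beta$ and remaining coordinates $t$. If $(l_1,l_a,t)\in D$, put

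$$\alpha^*:=\max\{\alpha\le u_1:(\alpha,l_a,t)\in D\},\qquad \beta^*:=\max\{\beta\le u_a:(\alpha^*,\beta,t)\in D\},$$

$$R(a,t):=\{(\alpha,\beta,t)\in G:\ \alpha\le\alpha^*,\ \beta\le\beta^*\}.$$

There are at most $(Q-1)\ell^{Q-2}$ such rectangles, and each lies in $D$.

**Proposition 3.1** *If $Z\cap C=\emptyset$, the rectangles $R(a,t)$ cover $C\cap D$.*

**Proof:**
Let $p\in C\cap D$, and let $v\le u_1$ be maximal with $(v,p_2,\dots,p_Q)\in D$. Then $v\ge p_1$. If $v=u_1$, choose $a:=2$.

If $v<u_1$, some $z\in Z$ satisfies $z\leqq(v+1,p_2,\dots,p_Q)$, and necessarily $z_1=v+1>l_1$. Since $z\leqq u$ and $z\notin C$, there is an index $a\ne1$ with $z_a<l_a$. Choose this $a$.

Let $t$ consist of the coordinates of $p$ other than $1$ and $a$. In both cases $(v,p_a,t)\in D$, and hence $(v,l_a,t)\in D$. In the second case we also have $z\leqq(v+1,l_a,t)$. Thus $\alpha^*=v$ in both cases. It follows that $\beta^*\ge p_a$, so $p\in R(a,t)$. □

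The procedure **Search**$(C,Z)$ solves one slice problem for each rectangle $R(a,t)$, with free criterion $1$, bound $f_a\le\beta^*$ and fixed values $t$. It keeps the answers whose first coordinate is at most $\alpha^*$. It returns the lexicographically smallest kept answer, or "none" if no answer was kept.

We call $Z$ *adequate for* $C$ if $Z\subseteq\mathcal Y\setminus C$ and no point of $C\cap D$ is dominated by a point of $\mathcal Y\setminus C$.

**Proposition 3.2** *Let $Z$ be adequate for $C$. If $C\cap\mathcal Y_N\neq\emptyset$, then Search$(C,Z)$ returns a point of $C\cap\mathcal Y_N$. Otherwise it returns "none".*

**Proof:**
The slice problem for $R=R(a,t)$ yields a kept answer exactly when $\mathcal Y\cap R\ne\emptyset$. That answer is the lexicographic minimum of $\mathcal Y\cap R$.

We have $\mathcal Y\cap R\subseteq C$. Indeed, a point $y\in(\mathcal Y\cap R)\setminus C$ would dominate the componentwise maximum of $y$ and $l$. This maximum lies in $R\cap C\subseteq D\cap C$, contrary to adequacy. By Proposition 3.1, Search therefore returns the lexicographic minimum of $\mathcal Y\cap C\cap D$, or "none" if this set is empty.

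Every nondominated point in $C$ lies in $D$, because $Z\subseteq\mathcal Y\setminus C$. Conversely, let $y$ be the lexicographic minimum of $\mathcal Y\cap C\cap D$. A point of $\mathcal Y$ dominating $y$ would lie in $D$ and be lexicographically smaller, so it would lie outside $C$. This contradicts adequacy. Hence $y\in\mathcal Y_N$. □

To keep $Z$ adequate, we must record which points outside an accepted box are dominated from within it. The procedure **Update**$(C)$ does the following for each $a\in\{1,\dots,Q\}$. Let $b:=1$ if $a\ne1$, and $b:=2$ otherwise. For every $t$ with $l_j\le t_j\le u_j$ for $j\notin\{a,b\}$, solve the slice problem with free criterion $b$, bound $f_a\le u_a$ and fixed values $t$. The procedure returns all answers $z$ with $z\leqq u$. It solves $Q\ell^{Q-2}$ subproblems.

**Proposition 3.3** *If $y\in\mathcal Y\cap C$ dominates $p\in G\setminus C$, then Update$(C)$ returns a point $z\leqq p$.*

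**Proof:**
Since $l\leqq p$ and $p\notin C$, we have $p_a>u_a$ for some $a$. Consider the slice problem for this $a$ whose fixed values are those of $y$. The point $y$ is feasible for it. So the answer $z$ satisfies $z_b\le y_b$ and $z_a\le u_a<p_a$, and agrees with $y$ elsewhere. Hence $z\leqq u$ and $z\leqq p$. □

### 3.2 The a posteriori algorithm

**Algorithm 1** A posteriori algorithm.

*Input:* An instance and $\Delta\ge1$.
*Output:* A $\Delta$-representation.

1. Let $L$ be the largest power of two not exceeding $\min\{\Delta^{1/Q},M\}$. Set $Z\leftarrow\emptyset$, and let the list $S$ consist of $G$.
2. While $S$ is nonempty, remove its first box $C$ and run Search$(C,Z)$.
   - If the result is "none", *discard* $C$.
   - If the result is a point $y$ and $C$ has size $L$, *accept* $C$ with representing point $y$, and add Update$(C)$ to $Z$.
   - Otherwise put the $2^Q$ dyadic boxes of half the size contained in $C$ at the front of $S$, in lexicographic order of their lower corners.

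Let $n_\ell$ be the number of dyadic boxes of size $\ell$ that meet $\mathcal Y_N$.

**Theorem 3.1** *Algorithm 1 accepts exactly the dyadic boxes of size $L$ that meet $\mathcal Y_N$, each with a nondominated representing point. It solves at most*
$$5Q\sum_{\ell=L,2L,\dots,M}n_\ell\,\ell^{Q-2}$$
*$1$-subproblems.*

**Proof:**
Call a box *finished* once it has been discarded or accepted. List the finished boxes in order of completion, followed by the boxes of $S$. This sequence partitions $G$, and no point of a later box dominates a point of an earlier one. Subdivision preserves this property: if $y\leqq y'$ lie in different subboxes, then the lower corner of the subbox of $y$ dominates that of the subbox of $y'$, and so precedes it.

We show by induction that $Z$ is adequate for each box $C$ removed from $S$. Every $z\in Z$ satisfies $z\leqq u'$ for the upper corner $u'$ of some accepted box. Hence $z$ lies in a finished box, and $Z\cap C=\emptyset$.

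Now let $y\in\mathcal Y\setminus C$ dominate $p\in C$, and choose $y'\in\mathcal Y_N$ with $y'\leqq y$. Then $y'\notin C$, since otherwise $y'\leqq y\leqq p$ would put $y$ in $C$. So $y'$ lies in a finished box. By the induction hypothesis and Proposition 3.2, this box was accepted. Proposition 3.3 gives a point $z\in Z$ with $z\leqq p$. Thus $p\notin D$, and $Z$ is adequate.

The first assertion now follows from Proposition 3.2. Searching $G$ costs at most $(Q-1)M^{Q-2}$ subproblems. A box of size $\ell>L$ is subdivided exactly when it meets $\mathcal Y_N$. Searching its subboxes costs at most
$$2^Q(Q-1)(\ell/2)^{Q-2}=4(Q-1)\ell^{Q-2}.$$
The updates cost $Qn_LL^{Q-2}$ in total. Since $n_M=1$, adding these terms gives the bound. □

**Corollary 3.1** *If $|\mathcal Y_N|\le N$, Algorithm 1 solves $\mathcal O\big(M^{Q-2}\min\{M/L,\ N^{1/(Q-1)}\}\big)$ subproblems. It need not know $N$. For $\Delta=1$ it computes $\mathcal Y_N$.*

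**Proof:**
Two dyadic boxes of size $\ell$ that differ by a positive multiple of $\ell\mathbf 1$ cannot both meet $\mathcal Y_N$. The boxes fall into at most $Q(M/\ell)^{Q-1}$ such diagonals. Therefore
$$n_\ell\,\ell^{Q-2}\le\min\{N\ell^{Q-2},\ QM^{Q-1}/\ell\}.$$
Summing the second expression over $\ell\ge L$ gives at most $2QM^{Q-1}/L$.

Alternatively, use the first expression for $\ell\le MN^{-1/(Q-1)}$ and the second for larger $\ell$. As $Q\ge3$, both sums are geometric. Together they are at most $(2+2Q)M^{Q-2}N^{1/(Q-1)}$.

For $\Delta=1$ we have $L=1$, and the accepted boxes are single points. □

### 3.3 The a priori algorithm

Now let $1\le k\le Q-1$. The bounded criteria are $I=\{1,\dots,k\}$, the free criterion is $k+1$, and the fixed criteria are $J=\{k+2,\dots,Q\}$. Let $\prec$ be the lexicographic order for the sequence of coordinates $k+1,1,\dots,k,k+2,\dots,Q$. For an integer $\delta\ge1$, put
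$$E:=\big\{\min\{j(\delta+1)-1,\ M-1\}:\ j=1,\dots,\lceil M/(\delta+1)\rceil\big\}.$$

**Algorithm 2** A priori algorithm.

*Input:* An instance, $k$ and $\delta$.
*Output:* A $\delta$-approximation $Rep\subseteq\mathcal Y_N$.

1. Solve the slice problem for every $\varepsilon\in E^I$ and $t\in\{0,\dots,M-1\}^J$.
2. For every $\varepsilon\in E^I$ and $\tau\in E^J$, consider the answers for the pairs $(\varepsilon,t)$ with $t\leqq\tau$. If there are any, add the $\prec$-smallest to $Rep$.

**Theorem 3.2** *Algorithm 2 computes a $\delta$-approximation consisting of nondominated points. It solves $M^{Q-1-k}\lceil M/(\delta+1)\rceil^k$ $k$-subproblems.*

**Proof:**
The point added for $(\varepsilon,\tau)$ is the $\prec$-minimum of $\{y\in\mathcal Y:y_I\leqq\varepsilon,\ y_J\leqq\tau\}$. Any point of $\mathcal Y$ dominating it would belong to the same set and precede it. So it is nondominated.

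Given $y\in\mathcal Y_N$, round $y_I$ and $y_J$ up to the next values in $E$, obtaining $\varepsilon$ and $\tau$. Each coordinate grows by at most $\delta$. The point $z$ added for this pair has $z_{k+1}\le y_{k+1}$, so $z\leqq y+\delta\mathbf 1$. The count follows from Step 1 and Theorem 2.1. □

If $\mathcal Y_N$ is small, the adaptive grid of Laumanns et al. [11] can be used slice by slice instead.

**Proposition 3.4** *If $|\mathcal Y_N|\le N$, then $\mathcal Y_N$ can be computed with at most $(M^{Q-1-k}+N)(N+1)^k$ $k$-subproblems.*

**Proof:**
Visit the vectors $t$ in lexicographic order. Maintain a set $Z\subseteq\mathcal Y_N$ containing all nondominated points of earlier slices, and define $D$ as before. In one round, solve the slice problem for all $\varepsilon$ with
$$\varepsilon_i\in E_i:=\{z_i-1:z\in Z,\ z_i\ge1\}\cup\{M-1\}\qquad(i\in I).$$
If some answer lies in $D$, add the $\prec$-smallest such answer to $Z$ and start a new round. Otherwise pass to the next $t$.

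Suppose the slice contains a point of $\mathcal Y\cap D$, and let $y$ be the $\prec$-smallest one. It is nondominated. Indeed, a nondominated point dominating it would either lie in an earlier slice, hence in $Z$, or contradict its minimality.

Round each $y_i$, $i\in I$, up to the next value $\varepsilon_i\in E_i$, and let $y'$ be the corresponding answer. By the choice of $E_i$, any $z\in Z$ with $z\leqq y'$ would also satisfy $z\leqq y$. Thus $y'\in D$, and so $y'=y$. Each round therefore finds a new nondominated point or correctly completes a slice. □

## 4 Lower bounds

We construct one instance and many points that could be added to it, and show that a subproblem can rule out only a few of them.

Two ingredients are borrowed. Bounding the number of inequalities by exhibiting lattice points that convexity forces into a set is the idea of the hiding sets of Kaibel and Weltge [8]. The pigeonhole argument on residue classes is standard for lattice-free convex sets (see Bell [1]).

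### 4.1 The instances

Let $n,d\ge1$ be integers with $12Qnd\le M$. Put
$$h:=4Qd,\qquad w:=nh,\qquad T:=Q(2n-1)-n+2,\qquad \lambda(y):=\sum_{i=1}^Q\lfloor y_i/h\rfloor .$$
Then $3w\le M$. Define
$$\mathcal Y^0:=\{y\in G:\ \max_iy_i\ge2w\ \text{ or }\ \lambda(y)\ge T\}.$$
This set is closed upwards in $G$. It consists of $Q$ thick walls and a periodic staircase that cuts off the corner between them.

The *hidden points* lie just below the staircase:
$$H:=\Big\{hv+o:\ v\in\{n,\dots,2n-1\}^Q,\ \sum_iv_i=T-1,\ o\in\{h-2d,\dots,h-d-1\}^Q\Big\}.$$
We have $H\subseteq[w,2w-1]^Q$ and $H\cap\mathcal Y^0=\emptyset$. The vectors $(2n-1)\mathbf 1-v$ are exactly the nonnegative integer vectors with sum $n-1$. Hence
$$|H|=\binom{n+Q-2}{Q-1}d^Q\ \ge\ \frac{n^{Q-1}d^Q}{(Q-1)!}.\tag{1}$$

For $p\in H$, let $\mathcal Y^p:=\mathcal Y^0\cup\{p\}$. Each of these sets is the outcome set of an instance in which $f$ is the identity.

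**Proposition 4.1** *The sets $\mathcal Y^0$ and $\mathcal Y^p$ have at most $Q+1+(n-1)^{Q-1}$ nondominated points. If $\delta\le d$, they have no common $\delta$-approximation. If $\Delta<(d+1)^Q$, they have no common $\Delta$-representation.*

**Proof:**
Rounding all coordinates down to multiples of $h$ maps $\mathcal Y^0$ into itself. So every nondominated point of $\mathcal Y^0$ has the form $hv$ with $v$ integral. Either it is $2w$ times a unit vector, or $v\leqq(2n-1)\mathbf 1$ and $\sum_iv_i=T$. In the latter case $(2n-1)\mathbf 1-v$ is nonnegative with sum $n-2$, which leaves at most $(n-1)^{Q-1}$ possibilities. Adding $p$ creates exactly one new nondominated point, namely $p$.

The point $p+d\mathbf 1$ has all coordinates below $2w$ and satisfies $\lambda(p+d\mathbf 1)=T-1$. It is therefore not in $\mathcal Y^0$, and no $z\in\mathcal Y^0$ satisfies $z\leqq p+d\mathbf 1$. This proves the second assertion.

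Every coordinate of $p$ has distance at least $d+1$ from all multiples of $h$. A box containing both $p$ and a nondominated point of $\mathcal Y^0$ thus has volume at least $(d+1)^Q$. □

### 4.2 What one subproblem can exclude

Consider a $k$-subproblem with objective $c$ and answer $y^*$ on $\mathcal Y^0$. Its *excluded region* is
$$P:=\{y\in\mathbb R^Q:\ a^i\!\cdot y\le b_i\ (i=1,\dots,k),\ \ c\cdot y<c\cdot y^*\}.$$
If the subproblem is infeasible, the last inequality is omitted. The answers on $\mathcal Y^0$ and $\mathcal Y^p$ agree unless $p\in P$.

The set $P$ is convex and disjoint from $\mathcal Y^0$. Moreover $P+V=P$, where the subspace $V$ orthogonal to $c,a^1,\dots,a^k$ has dimension at least $Q-k-1$.

**Proposition 4.2** *Let $P\subseteq\mathbb R^Q$ be convex and disjoint from $\mathcal Y^0$. Suppose $P+V=P$ for a subspace $V$ of dimension at least $Q-k-1$. Then*

a) *no two distinct points of $P\cap H$ are congruent modulo $h$, and*

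b) $|P\cap H|\le(k+2)^Qh^{k+1}$.

**Proof:**
a) Suppose $p=hv+o$ and $p'=hv'+o$ are distinct points of $P\cap H$. Let $q$ be the primitive integer vector in the direction of $v'-v$. Then $\sum_iq_i=0$. The integer points $p+jq$, $j=0,\dots,h-1$, lie on the segment from $p$ to $p'$, and hence in $P\cap G$.

Since $q$ is primitive, some $q_i$ is not divisible by $h$. The residues of $p_i+jq_i$ modulo $h$ then run through a coset of a nontrivial subgroup of $\mathbb Z/h\mathbb Z$. Such a coset contains a residue smaller than $h/2$. Choose $j$ accordingly and put $y:=p+jq$.

The residues of the coordinates of $y$, taken in $\{0,\dots,h-1\}$, sum to less than $Qh-h/2$. Those of $p$ sum to at least $Q(h-2d)=Qh-h/2$. Since $y$ and $p$ have the same coordinate sum, it follows that $\lambda(y)>\lambda(p)=T-1$. Thus $y\in P\cap\mathcal Y^0$, a contradiction.

b) Suppose the bound fails. Then some residue class modulo $k+2$ contains a subset $S$ of $P\cap H$ with $|S|>h^{k+1}$.

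The integer points of the affine hull of $S$ form a translate of a lattice $\Lambda$ of rank $\dim S$. They occupy at most $|\Lambda/h\Lambda|=h^{\dim S}$ residue classes modulo $h$. By a), we obtain $\dim S\ge k+2$.

Choose affinely independent points $p^0,\dots,p^{k+2}\in S$. The vectors
$$r^j:=\frac{p^j-p^0}{k+2},\qquad j=1,\dots,k+2,$$
are integral and linearly independent. As $(k+2)+\dim V>Q$, their span contains a nonzero vector $s=\sum_j\mu_jr^j$ of $V$. Scale $s$, changing its sign if necessary, so that $\|s\|_\infty=w$ and $s_i=w$ for some $i$.

Consider the integer point
$$y:=p^0+\sum_j\lceil\mu_j\rceil r^j .$$
We have
$$y-s=p^0+\sum_j\frac{\lceil\mu_j\rceil-\mu_j}{k+2}\,(p^j-p^0).$$
The $k+2$ coefficients on the right are nonnegative and sum to less than one. So $y-s$ lies in the convex hull of $p^0,\dots,p^{k+2}$, and hence in $P\cap[w,2w-1]^Q$.

It follows that $y\in P+V=P$, that $y\in[0,3w-1]^Q$, and that $y_i\ge2w$. Again $y\in P\cap\mathcal Y^0$, a contradiction. □

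### 4.3 The number of subproblems

A randomized algorithm is called *correct* on a class of instances if, on each of them, it gives a valid output with probability at least $2/3$.

**Theorem 4.1** *Let $1\le k\le Q-1$ and $N\ge Q+1$, and let $\delta$ be an integer with $1\le\delta\le M/(12Q)$. Consider an algorithm that uses $k$-subproblems to compute a $\delta$-approximation, or a $\Delta$-representation with $\Delta<(\delta+1)^Q$. If it is correct on all instances with at most $N$ nondominated points, then on one of them its expected number of subproblems is*
$$\Omega\Big(M^{Q-1-k}\,\min\{M/\delta,\ N^{1/(Q-1)}\}^k\Big).$$

**Proof:**
Use the instances of Section 4.1 with
$$n:=\min\Big\{\Big\lfloor\frac M{12Q\delta}\Big\rfloor,\ 1+\big\lfloor(N-Q-1)^{1/(Q-1)}\big\rfloor\Big\},\qquad d:=\Big\lfloor\frac M{12Qn}\Big\rfloor .$$
Then $d\ge\delta$ and $M/(24Q)\le nd\le M/(12Q)$. Also $n=\Theta(\min\{M/\delta,N^{1/(Q-1)}\})$. By Proposition 4.1, all the instances have at most $N$ nondominated points.

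Run the algorithm on $\mathcal Y^0$. Let $X$ be the number of subproblems it solves, and let $K$ be the set of hidden points in their excluded regions. Proposition 4.2 gives $|K|\le(k+2)^Qh^{k+1}X$.

Fix $p\in H$, and run the algorithm on $\mathcal Y^p$ with the same random choices. If $p\notin K$, the two runs have the same output, which by Proposition 4.1 is invalid for at least one of the instances. Both runs succeed with probability at least $1/3$, so $\Pr(p\in K)\ge1/3$. Summing over $p$ and using (1), we get
$$\mathbb E X\ \ge\ \frac{|H|}{3(k+2)^Qh^{k+1}}=\Omega\big(n^{Q-1}d^{Q-1-k}\big)=\Omega\big(n^kM^{Q-1-k}\big).\qquad\square$$

The subproblem in Theorem 2.1 rewards large values of the fixed criteria. Some use of negative coefficients cannot be avoided.

**Theorem 4.2** *Let $k\le Q-2$, and let $\delta$ and $\Delta$ be as in Theorem 4.1. No algorithm using only $k$-subproblems with nonnegative vectors $a^i$ and $c^j$ correctly computes a $\delta$-approximation or a $\Delta$-representation on all instances. This remains true for instances with at most $Q+1$ nondominated points.*

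**Proof:**
Take $n=1$ and $d=\delta$. The objective $c$ is nonnegative, so each excluded region $P$ is closed downwards. Since $\dim V\ge1$, there is $s\in V$ with $\|s\|_\infty=w$ and $s_i=w$ for some $i$.

If $P$ contained a point $p\in H$, it would contain $p+s$ and its componentwise floor. The latter lies in $G$ and has $i$-th coordinate at least $2w$, so it belongs to $\mathcal Y^0$. Hence $P\cap H=\emptyset$, and every subproblem has the same answer on $\mathcal Y^0$ as on $\mathcal Y^p$. Proposition 4.1 completes the proof. □

**Theorem 4.3** *Let $Q\ge3$ be fixed, $M\ge12Q$ and $1\le k\le Q-1$. The following are the optimal worst-case numbers of subproblems, both for deterministic algorithms and, in expectation, for correct randomized algorithms.*

a) *For integers $1\le\delta\le M/(12Q)$, a $\delta$-approximation takes $\Theta(M^{Q-1}/\delta^k)$ $k$-subproblems.*

b) *For $1\le\Delta\le(M/(12Q))^Q$ and $N\ge Q+1$, a $\Delta$-representation of an instance with at most $N$ nondominated points takes $\Theta(M^{Q-2}\min\{M\Delta^{-1/Q},N^{1/(Q-1)}\})$ $1$-subproblems.*

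c) *For $Q+1\le N\le M^{Q-1}$, computing a nondominated set of at most $N$ points takes $\Theta(M^{Q-2}N^{1/(Q-1)})$ $1$-subproblems.*

d) *For fixed $N\ge Q+1$, the same task takes $\Theta(M^{Q-1-k})$ $k$-subproblems, with constants depending on $N$.*

**Proof:**
The upper bounds are Theorem 3.2 for a), Corollary 3.1 for b) and c), and Proposition 3.4 for d).

For the lower bounds apply Theorem 4.1. In a), take $N=M^Q$. In b), take $\delta=\lfloor\Delta^{1/Q}\rfloor$. In c) and d), take $\delta=1$ and note that $\mathcal Y_N$ is itself a $1$-approximation. □

## 5 Quality of the representations

We briefly review the four quality attributes used in [7].

**Cardinality** Algorithm 1 returns $n_L\le\min\{|\mathcal Y_N|,Q(M/L)^{Q-1}\}$ points, and Algorithm 2 returns at most $\lceil M/(\delta+1)\rceil^{Q-1}$. Neither bound depends on the number of constraints. Omitting constraints increases the work, but does not force a larger output.

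**Accuracy** The boxes of Algorithm 1 are cubes, so their sides are bounded as well as their volume.

The lower bound also applies to relative accuracy. Let $1/M\le\epsilon\le1/(12Q)$, and suppose that each $y\in\mathcal Y_N$ must have some $z\in Rep$ with $z\leqq(1+\epsilon)y$. Then $Rep$ is an $\lfloor\epsilon M\rfloor$-approximation, and so needs $\Omega(M^{Q-1-k}/\epsilon^k)$ subproblems. With $Q-1$ constraints, the geometric grid of [12] needs a number polynomial in $\log M$ and $1/\epsilon$. For fixed $\epsilon\le1/(12Q)$, therefore, $Q-1$ is the least number of constraints that permits a number of subproblems polynomial in $\log M$.

**Error** Both algorithms return only nondominated points. The lower bounds for approximations hold even if dominated points may be returned, so zero error costs at most a constant factor in Theorem 4.3 a).

**Cluster Density** The boxes of Algorithm 1 are disjoint and carry one representing point each. Any axis-parallel cube of side $L-1$ contains at most $2^Q$ representing points.

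## 6 Conclusion and Further Research

In the black-box model, the single constraint of the bicriteria box algorithm suffices for any number of criteria, and we have determined its cost up to constant factors. The cost is exponential in $\log M$ even for $Q+1$ nondominated points. In this sense the $Q-1$ constraints of the $\varepsilon$-constraint method are the smallest modification that gives an efficient general method.

This also limits the idea of working on pairs of objectives. Suppose each subproblem is an $\varepsilon$-constraint problem for two linear combinations of the criteria, with no further constraints carried along. With nonnegative combinations, the approach fails in general by Theorem 4.2. With arbitrary combinations it succeeds, at the cost given in Theorem 4.3.

Several questions remain open.

The first is the exact dependence on $N$ for $1<k<Q-1$. Theorem 4.1 and Proposition 3.4 agree in the power of $M$ but not in that of $N$.

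Second, our upper bounds count subproblems and say nothing about the time needed to solve them. The aggregated constraint of Theorem 2.1 has large coefficients, and it would be useful to know the trade-off when the coefficients must be small.

Finally, Proposition 4.2 uses only convexity and invariance along a subspace. It does not cover subproblems with auxiliary integer variables, or methods that exploit the structure of $\mathcal X$. For multicriteria flow problems, for example, fewer constraints may be less costly than they are in general.
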